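# Efficiency of Complete Subset Averaging in a Gaussian Random-Subset Model with Many Weak Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete subset averaging (CSA) gives equal weight to the first-stage regressions on all subsets of $k$ out of $K$ instruments. We ask whether any other use of the data does better. The model has one endogenous regressor, homoskedastic Gaussian errors, and a first stage drawn from Zellner's $g$-prior on a uniformly random $k$-subset. The instruments are fixed and any $k$ of them are linearly independent. Their correlations are otherwise unrestricted.

For $g\le\bar g<1$, we prove that the optimally weighted first stage is a multiple of the equal-weighted one up to a relative mean squared error $O(g^2)$, uniformly over all dimensions and designs. The CSA matrix defines an effective number of instruments $K_{\rm eff}\in[k,K]$. If $K_{\rm eff}/N$ also stays away from one, the structural coefficient is consistently estimable exactly when the concentration parameter dominates $\sqrt{K_{\rm eff}}$. In that case, if $g\to0$, the LIML version of CSA attains the local asymptotic minimax bound over all estimators. A data-driven subset size does the same under an iterated-logarithm growth condition. The threshold for $g$ is sharp: the approximation fails for $g\ge1$, and the criterion for consistency fails for $g>1$.

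## 1 Introduction

A researcher with many instruments must decide how to combine them. She can select some of them (Donald and Newey, 2001; Belloni et al., 2012), estimate weights for several first-stage models (Kuersteiner and Okui, 2010), or regularize (Carrasco, 2012). Lee and Shin (2021), building on Elliott, Gargano and Timmermann (2013), proposed a rule that estimates no weights. It averages the projections on all subsets of $k$ instruments, which gives a matrix $P^k$. Their simulations favor this rule when the instruments are correlated.

Their optimality theorem compares CSA only with itself. It states that the selected $k$ asymptotically minimizes an approximate mean squared error over subset sizes, under strong identification. They leave many weak instruments and limited information maximum likelihood (LIML) open. The idea behind the method is a stronger one: when the subsets are many and the signal is weak, little should be gained by estimating their weights.

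We prove this in a standard model of ignorance about the first stage. An unknown subset of $k$ instruments is relevant, and all subsets are equally likely. Given the subset, the coefficients follow the $g$-prior of Zellner (1986), where $g$ is the signal-to-noise ratio per relevant instrument. Errors are Gaussian and homoskedastic, and any $k$ instruments are linearly independent. We obtain four results.

First, for $g\le\bar g<1$, the best estimator of the first stage is a multiple of the CSA fit up to a relative mean squared error of $Cg^2$. The constant depends only on $\bar g$. The best estimator uses data-dependent weights that can be very unequal, but the differences cancel in the fit.

Second, let $K_{\rm eff}=k^2/\operatorname{tr}((P^k)^2)$, and suppose also that $K_{\rm eff}/N$ stays away from one. The structural coefficient is consistently estimable if and only if $\mu^2/\sqrt{K_{\rm eff}}\to\infty$, where $\mu^2$ is the concentration parameter. Orthogonal instruments have $K_{\rm eff}=K$. Correlation can reduce it to the order of $k$.

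Third, when these conditions hold and $g\to0$, CSA-LIML is asymptotically efficient among all estimators, including those that know $k$ and $g$. Selection, estimated weights and regularization therefore cannot improve on it to first order. A data-driven $k$ retains efficiency if $\mu^2/\sqrt{K_{\rm eff}}$ dominates $(\log\log K)^4$.

Fourth, $g=1$ is a real boundary. For each $g>1$ there are designs in which selecting one instrument is consistent although $\mu^2/\sqrt{K_{\rm eff}}\to0$.

The main difficulty is that the design is unrestricted. Near-dependencies among instruments can make the span of a subset change abruptly when one member is exchanged. We prove a Poisson-type concentration inequality for the projection on a random set of columns that holds in spite of this (Lemma 3).

The results have three limitations. Risk is averaged over the first stage, so we do not claim that CSA is best for each fixed coefficient vector. We treat only one endogenous regressor and Gaussian homoskedastic errors. We also use the exact matrix $P^k$ and do not study its approximation by random draws.

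The closest efficiency results use rotation invariance or random effects on all instruments, which corresponds to $k=K$ here. See Chamberlain and Imbens (2004), Andrews and Stock (2007), Chioda and Jansson (2009) and Kolesár (2018). For an unrestricted first stage, Chao and Swanson (2005) show that $\mu^2/\sqrt K\to\infty$ suffices for consistency, and Mikusheva and Sun (2022) show that it is necessary. Mikusheva and Sun (2024) discuss how sparsity can weaken this condition. The Lasso theory of Belloni et al. (2012) requires eigenvalue conditions and a consistently estimable first stage, and we assume neither. Carrasco and Tchuente (2015) study LIML with a regularized projection.

In regression, LeJeune, Javadi and Baraniuk (2020) show that tuned subset ensembles match optimal ridge regression for isotropic Gaussian features and Gaussian coefficients. Smith and Wallis (2009) attribute the success of equal weights to the error in estimated weights. Our second-moment argument comes from sparse detection, where Ingster, Tsybakov and Verzelen (2010) and Arias-Castro, Candès and Plan (2011) treat independent or weakly correlated regressors. Matching the variance of the reference distribution is a device used by Reeves, Xu and Zadik (2019).

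Section 2 sets up the model. Section 3 states the optimality results, and Section 4 examines correlated and orthogonal instruments. Appendix A contains the proofs.

## 2 Model and Estimator

Let $Z=(z_1,\dots,z_K)$ be a nonrandom $N\times K$ matrix. Included exogenous variables have been partialled out, and $N$ is the remaining dimension. The model is
$$
y=X\beta+\varepsilon,\qquad X=f+u,\qquad \varepsilon=\sigma_\varepsilon e,\qquad u=\lambda\varepsilon+\sigma_w w,
$$
with parameter $\vartheta=(\beta,\lambda,\sigma_\varepsilon,\sigma_w)\in\mathbb R^2\times(0,\infty)^2$. For $J\subseteq\{1,\dots,K\}$, let $P_J$ be the projection on the span of $\{z_j:j\in J\}$.

**Assumption 1.**

(i) Every $k$ columns of $Z$ are linearly independent, where $1\le k\le K$.

(ii) $f=\sigma_w\sqrt g\,P_S\eta$ with $g>0$.

(iii) $S$ is uniform on the $k$-subsets, $e,w,\eta$ are $N(0,I_N)$, and all four are independent.

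Part (ii) says that $f=Z_S\pi_S$ with $\pi_S\sim N(0,g\sigma_w^2(Z_S'Z_S)^{-1})$. This distribution does not depend on the order or the units of the instruments. All probabilities below integrate over $(S,\eta)$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the positive semidefinite order. Define
$$
P^l=\binom Kl^{-1}\sum_{|J|=l}P_J,\qquad P=P^k,\qquad \tau=\|P\|^2,\qquad K_{\rm eff}=\frac{k^2}{\tau}.
$$
A letter superscript on $P$ always denotes a subset size. Since $0\preceq P\preceq I$ and $\operatorname{tr}P=k$, we have $k\le K_{\rm eff}\le\operatorname{rank}Z$.

The CSA-LIML estimator with subset size $l$ is
$$
\hat\beta(l)=\arg\min_b\frac{(y-Xb)'P^l(y-Xb)}{(y-Xb)'(y-Xb)}. \tag{1}
$$
Set it to zero if there is no unique minimizer.

## 3 Optimality and Subset Size Choice

### 3.1 Equal Weights and Optimal Weights

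Removing the structural error from $X$ leaves
$$
T=\frac{X-\lambda\varepsilon}{\sigma_w}=\sqrt g\,P_S\eta+w .
$$
Let $p$ be the density of $T$. The minimum mean squared error estimator of $f/\sigma_w$ from $T$ is
$$
m(T)=E[f/\sigma_w\mid T]=\frac g{1+g}\sum_{|J|=k}\omega_J\,P_JT,\qquad \omega_J\propto\exp\Big\{\frac{g\,T'P_JT}{2(1+g)}\Big\},
$$
where the weights sum to one. Let $\mathrm{KL}$ denote Kullback–Leibler divergence.

**Theorem 1.** *For each $\bar g\in(0,1)$ there is a constant $C$ such that, for all $N,K,k,Z$ satisfying Assumption 1 and all $g\le\bar g$,*
$$
\mathrm{KL}\big(p\,\big\|\,N(0,(I-gP)^{-1})\big)\le Cg^4\tau, \tag{2}
$$
$$
E\|m(T)-gPT\|^2\le Cg^4\tau\le Cg^2\,E\|gPT\|^2. \tag{3}
$$

The factor $g$ in $gPT$ is irrelevant for instrumental variables estimation, because rescaling $P$ does not change (1). For any nonrandom matrix $B$ we have $E\|BT-gPT\|^2\ge\|B-gP\|^2$. So as $g\to0$, a linear rule $BT$ approximates $m(T)$ with vanishing relative error only if $\|B-gP\|=o(\|gP\|)$.

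The theorem does not say that the optimal weights are nearly equal. By Step 1 of its proof, their expected divergence from equal weights is
$$
\tfrac12\log\det(I+gP)-\tfrac k2\log(1+g)-O(g^4\tau)\ \ge\ \tfrac1{16}g^2(k-\tau)-O(g^4\tau).
$$
This diverges whenever $g^2k\to\infty$ and $\tau=o(k)$.

The bound (2) also applies when identification is too weak for consistent estimation.

**Corollary 1.** *Let Assumption 1 hold with $k$ known, and fix $\bar g\in(0,1)$. For every test based on $(y,X)$ there is a randomized test based only on the $2\times2$ matrices $[y,X]'[y,X]$ and $[y,X]'P[y,X]$ such that the two rejection probabilities differ by at most $Cg^2\sqrt\tau$, for all $\vartheta$ and all $g\le\bar g$.*

### 3.2 Identification and Efficiency

From now on $N\to\infty$, and $Z,K,k,g$ may depend on $N$.

**Assumption 2.** There are constants $\bar g<1$ and $c>0$ such that $g\le\bar g$ and $K_{\rm eff}\le(1-c)N$.

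The second condition holds for every design with $K\le(1-c)N$. It also allows $K>N$.

Let $\rho$ be the correlation between $u_i$ and $\varepsilon_i$. The concentration parameter is $\mu^2=E\|f\|^2/\operatorname{Var}(u_i)=(1-\rho^2)gk$. Define
$$
r=g\sqrt{\tau-k^2/N}=\frac{\mu^2}{1-\rho^2}\Big(\frac1{K_{\rm eff}}-\frac1N\Big)^{1/2}.
$$
Under Assumption 2, $\sqrt c\,g\sqrt\tau\le r\le g\sqrt\tau$. In the lower bounds below, estimators may use $Z$, $k$ and $g$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $r\to\infty$, then $r(\hat\beta(k)-\beta)=O_p(1)$.*

*(ii) Let $\delta_N=\min\{1,1/r\}$. For every $\vartheta$ there are $c_1>0$ and $\vartheta_N=\vartheta+O(\delta_N)$ such that, under at least one of $\vartheta$ and $\vartheta_N$, any given estimator of $\beta$ has error at least $c_1\delta_N$ with probability at least $1/4$.*

*(iii) An estimator of $\beta$ that is consistent at every $\vartheta$ exists if and only if $r\to\infty$.*

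CSA-LIML thus has the best possible rate under Assumption 2. In the regime $\sqrt{K_{\rm eff}}\ll\mu^2\ll k$ it also has the best possible constant.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $g\to0$ and $r\to\infty$. Fix $\vartheta_0$, and let $V_0$ be the value of $\sigma_\varepsilon^2/\sigma_w^2$ at $\vartheta_0$.*

*(i) Along every parameter sequence converging to $\vartheta_0$,*
$$
r(\hat\beta(k)-\beta)\xrightarrow{d}N(0,V_0).
$$

*(ii) Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Every sequence of estimators $\tilde\beta$ satisfies*
$$
\lim_{b\to\infty}\liminf_{N\to\infty}\ \sup_{\|\vartheta-\vartheta_0\|\le b/r}E_\vartheta\,\ell\big(r(\tilde\beta-\beta)\big)\ \ge\ \int\ell\,dN(0,V_0).
$$
*Equality holds for $\hat\beta(k)$.*

### 3.3 Implementation with Unknown Subset Size

Suppose we know only that $k\le\bar k$, where every $\bar k$ columns of $Z$ are linearly independent. Put
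$$
B_l=\frac{P^l-(l/N)I}{\|P^l-(l/N)I\|}.
$$
Let $\mathcal K$ consist of the integers $l=\lceil(1+1/\log K)^i\rceil\le\bar k$, $i=0,1,\dots$, for which this denominator is positive. Choose the size with the largest standardized first-stage fit:
$$
\hat k\in\arg\max_{l\in\mathcal K}X'B_lX .
$$
This requires no preliminary estimator.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $r\to\infty$ and $r/(\log\log K)^4\to\infty$. Along every parameter sequence converging in the parameter space,*
$$
r\big(\hat\beta(\hat k)-\hat\beta(k)\big)\xrightarrow{p}0 .
$$
*If also $g\to0$, then $\hat\beta(\hat k)$ attains the bound of Theorem 3, and $(\hat\beta(\hat k)-\beta)/\widehat{se}\xrightarrow{d}N(0,1)$ with*
$$
\widehat{se}=\frac{\det([y,X]'[y,X]/N)^{1/2}}{X'B_{\hat k}X}.
$$

## 4 Efficiency under Different Designs

### 4.1 Correlated Instruments

Suppose that $Z$ has full column rank and $K<N$. Ordinary LIML is $\hat\beta(K)$. The quantity
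$$
r_K=g\operatorname{tr}(B_KP_S)=gk\,(1/K-1/N)^{1/2}
$$
is nonrandom. If $g\to0$ and $r_K\to\infty$, the proof of Theorem 3(i) applies to ordinary LIML with $r_K$ in place of $r$. Under Assumption 2, its asymptotic variance therefore exceeds that of CSA-LIML by the factor $r^2/r_K^2\ge K/K_{\rm eff}$.

**Example (Groups of Equicorrelated Instruments).** Divide $K$ unit-length instruments into $k$ mutually orthogonal groups of equal size. Within a group, let all inner products equal a fixed $\rho_z\in(0,1)$.

Let $x$ be the normalized sum of one group. Each member $z_j$ has $(x'z_j)^2\ge\rho_z$, and $S$ meets the group with probability at least $1-\exp(-1)$. Hence $x'Px\ge(1-\exp(-1))\rho_z$. Summing the squares over groups gives
$$
\tau\ge k\rho_z^2/3,\qquad K_{\rm eff}\le3k/\rho_z^2 .
$$
Under Assumption 2, consistency requires only $\mu^2/\sqrt k\to\infty$, however large $K$ is. This is also the requirement when $S$ is known. The variance ratio above is unbounded as $K/k\to\infty$.

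### 4.2 Orthogonal Instruments

For orthonormal instruments, $P=(k/K)P^K$ and $K_{\rm eff}=K$. This design shows that the restrictions in Theorems 1 and 2 are needed.

**Theorem 5.** *Let Assumption 1 hold with $Z'Z=I_K$, $N\ge2K$, $K\to\infty$ and $g$ fixed.*

*(i) If $k/K\to0$, then, with the infimum taken over nonrandom matrices,*
$$
\liminf\ \inf_B\frac{E\|m(T)-BT\|^2}{g^2\tau}\ \ge\ \begin{cases}(1-g^2)^{-3/2}-1,& g<1,\\ \infty,& g\ge1.\end{cases}
$$

*(ii) If $g>1$ and $k=\lceil K^\alpha\rceil$ with $1/(1+g)<\alpha<1/2$, then $r\to0$, yet $\beta$ can be estimated consistently at every $\vartheta$.*

Since $(1-g^2)^{-3/2}-1\ge\frac32g^2$, the order $g^4\tau$ in (3) cannot be improved. The transition at $1+g=2$ is familiar from the detection of sparse Gaussian mixtures with independent coordinates (Cai, Jeng and Jin, 2011). Theorem 1 shows that no correlation structure makes it occur earlier.

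## Appendix A Proofs and Lemmas

The lemmas are stated and proved in Section A.7, and they do not use the theorems. The letter $C$ denotes a finite constant that may change from line to line. It never depends on $N,K,k,Z$ or $g$.

### A.1 Proof of Theorem 1

Let $\Gamma=I+gP$, the covariance matrix of $T$. Put $G=\Gamma^{-1}$ and $\mathcal D(g)=\mathrm{KL}(p\,\|\,N(0,\Gamma))$.

*Step 1: the divergence.* Given $S$, the vector $G^{1/2}T$ is $N(0,I+g\Delta_S)$, where
$$
\Delta_S=G^{1/2}(P_S-P)G^{1/2},\qquad\|\Delta_S\|_{\rm op}\le1 .
$$
Let $S^*$ be an independent copy of $S$, and let $\phi_\Gamma$ be the $N(0,\Gamma)$ density. Jensen's inequality and a Gaussian integral, which converges because $g<1$, give
$$
\mathcal D(g)\le\log\int\frac{p^2}{\phi_\Gamma}=\log E\det(I-g^2\Delta_S\Delta_{S^*})^{-1/2}.
$$
Put $V=\operatorname{tr}(\Delta_S\Delta_{S^*})$ and $W=\operatorname{tr}(P_SP_{S^*})$. A matrix $A$ with $\|A\|_{\rm op}\le1$ satisfies $|\operatorname{tr}A^n|\le\|A\|^2$ for $n\ge2$. Expanding the logarithm therefore gives
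$$
-\log\det(I-g^2\Delta_S\Delta_{S^*})\le g^2V+\frac{g^4}{2(1-g^2)}\|\Delta_S\Delta_{S^*}\|^2 .
$$
Next,
$$
(P_S-P)G(P_{S^*}-P)=P_SP_{S^*}+P_S(G-I)P_{S^*}-P_SGP-PG(P_{S^*}-P).
$$
The first term has norm $\sqrt W$, and each of the others has norm at most $\sqrt\tau$. Thus $\|\Delta_S\Delta_{S^*}\|^2\le2W+18\tau$. By the Cauchy–Schwarz inequality and Lemma 4,
$$
\mathcal D(g)\le Cg^4\tau+\tfrac12\log E\exp(g^2V)+\tfrac12\log E\exp(Cg^4W)\le Cg^4\tau. \tag{4}
$$

Because $p$ and $\phi_\Gamma$ have the same second moments, the left side of (2) equals
$$
\mathcal D(g)+\tfrac12\sum_i\{-g^2x_i^2-\log(1-g^2x_i^2)\},
$$
where $x_i\in[0,1]$ are the eigenvalues of $P$. The sum is at most $Cg^4\tau$, which proves (2).

*Step 2: the posterior mean.* The best linear estimator of $\sqrt gP_S\eta$ is $gPGT$. Put
$$
\mathcal J(g)=E\|m(T)-gPGT\|^2 .
$$
Let $\mathcal I(g)$ be the mutual information between $P_S\eta$ and $T$, so that $\mathcal D(g)=\frac12\log\det\Gamma-\mathcal I(g)$. By Theorem 2 of Guo, Shamai and Verdú (2005), $2\mathcal I'(g)$ is the minimum mean squared error for estimating $P_S\eta$ from $T$. The derivative of $\log\det\Gamma$ is $\operatorname{tr}(PG)$, which is the minimum over linear estimators. By orthogonality,
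$$
\mathcal D'(g)=\frac{\mathcal J(g)}{2g}. \tag{5}
$$

We claim that $\mathcal J$ is nondecreasing on $(0,1]$. Let $g\le g_1\le1$, and give the subscript 1 to quantities at $g_1$. With $a=\sqrt{g/g_1}$, realize $T=aT_1+\sqrt{1-a^2}\,w^*$ for an independent standard normal vector $w^*$. Then
$$
E[m_1(T_1)\mid T]=m(T)/a,\qquad E[T_1\mid T]=m(T)/a+a\{T-m(T)\}.
$$
The second identity holds because the regression of the noise in $T_1$ on the noise in $T$ has coefficient $a$. Combining the two gives
$$
m(T)-gPGT=aG\Gamma_1\,E[m_1(T_1)-g_1PG_1T_1\mid T].
$$
Since $\|aG\Gamma_1\|_{\rm op}\le a(1+g_1)/(1+g)\le1$, the claim follows from Jensen's inequality.

Take $g_1=g(1+\bar g)/(2\bar g)\le(1+\bar g)/2$. By (5), the claim, and (4) at $g_1$,
$$
\tfrac12\mathcal J(g)\log(g_1/g)\le\mathcal D(g_1)\le Cg^4\tau .
$$
Also $E\|gP(G-I)T\|^2=\sum_ig^4x_i^4/(1+gx_i)\le g^4\tau$. These bounds give the first inequality in (3). The second follows from $\Gamma\succeq I$. ∎

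### A.2 Proof of Theorem 2

*(i)* Write $B=B_k$. Then $\operatorname{tr}B=0$, $\|B\|=1$ and $g\operatorname{tr}(BP)=r$. Since $\tau\ge r^2\to\infty$ and $g\tau^{1/4}\le C\sqrt r$, Lemma 5 gives
$$
T'BT/r\xrightarrow{p}1,\qquad T'Be=O_p(1),\qquad e'Be=O_p(1). \tag{6}
$$
Chebyshev's inequality, conditionally on $S$, gives
$$
[T,e]'[T,e]/N=\operatorname{diag}(1+gk/N,\,1)+o_p(1). \tag{7}
$$

Replacing $P$ by $B$ in (1) leaves the minimizer unchanged, and
$$
y-Xb=\sigma_\varepsilon\{1-\lambda(b-\beta)\}e-\sigma_w(b-\beta)T .
$$
So (1) is a $2\times2$ generalized eigenvalue problem. By (6) and (7), with probability tending to one its smallest eigenvalue $\hat\nu$ is simple and is attained at $e-\hat\kappa T$, where $\hat\kappa=o_p(1)$. The eigenvector equations are
$$
e'Be-\hat\kappa\,T'Be=\hat\nu\,(e'e-\hat\kappa\,T'e)/N,\qquad T'Be-\hat\kappa\,T'BT=\hat\nu\,(T'e-\hat\kappa\,T'T)/N .
$$
The first gives $\hat\nu=O_p(1)$. The second then gives $r\hat\kappa=T'Be+o_p(1)$. Since $\hat\beta(k)-\beta=\sigma_\varepsilon\hat\kappa/(\sigma_w+\lambda\sigma_\varepsilon\hat\kappa)$,
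$$
r(\hat\beta(k)-\beta)=(\sigma_\varepsilon/\sigma_w)\,T'Be+o_p(1). \tag{8}
$$
This proves (i). The derivation used only (6) and (7). The law of $(T,e)$ is free of $\vartheta$, so (8) also holds along convergent parameter sequences.

*(ii)* We have $[y,X]=[T,e]L(\vartheta)$, where
$$
L(\vartheta)=\begin{pmatrix}\beta\sigma_w&\sigma_w\\(1+\beta\lambda)\sigma_\varepsilon&\lambda\sigma_\varepsilon\end{pmatrix}.
$$
The map $L$ is a diffeomorphism onto the open set $\{L_{12}>0,\ \det L<0\}$. Fix $\vartheta$ and regard $[T,e]=[y,X]L(\vartheta)^{-1}$ as the data. For $a\in(0,1]$, define $[T_t,e_t]=[T,e]O_t$ by
$$
T_t=T\cos(\sqrt a\,t)+a^{-1/2}e\sin(\sqrt a\,t),\qquad e_t=e\cos(\sqrt a\,t)-a^{1/2}T\sin(\sqrt a\,t).
$$
For small $|t|$, define $\vartheta_t$ by $L(\vartheta_t)=O_t^{-1}L(\vartheta)$. Its structural coefficient is
$$
\beta_t=\beta+\frac{\sigma_\varepsilon\sqrt a\sin(\sqrt a\,t)}{\sigma_w\cos(\sqrt a\,t)+\lambda\sigma_\varepsilon\sqrt a\sin(\sqrt a\,t)}. \tag{9}
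$$

Since $\det O_t=1$, the density of the data under $\vartheta_t$ is $q_t=p(T_t)\phi_I(e_t)$. We have $\partial_tT_t=e_t$ and $\partial_te_t=-aT_t$. Tweedie's formula $\nabla\log p(x)=m(x)-x$ then gives
$$
\partial_t\log q_t=e_t'\{m(T_t)-(1-a)T_t\}. \tag{10}
$$

Take $a=1$. By Theorem 1, $\int|\partial_tq_t|\le(E\|m(T)\|^2)^{1/2}\le Cr$. Let $t=c_0\delta_N$ with $c_0>0$ small. The total variation distance between $q_0$ and $q_t$ is at most $1/2$. By (9), $|\beta_t-\beta|\ge2c_1\delta_N$ for some $c_1>0$. No estimate lies at distance less than $c_1\delta_N$ from both values, so the two error probabilities sum to at least $1/2$.

*(iii)* Sufficiency follows from (i). If $r$ is bounded along a subsequence, the preceding argument works there with a fixed $t>0$. Then $\vartheta_t$ does not depend on $N$, and consistency fails at $\vartheta$ or at $\vartheta_t$. ∎

### A.3 Proof of Theorem 3

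*(i)* Given $T$, the variable $T'Be$ is $N(0,\|BT\|^2)$. Given $S$, the variable $\|BT\|^2$ has mean in $[1,1+g]$ and variance at most
$$
8\operatorname{tr}B^4\le8\|B\|_{\rm op}^2\le8/(\tau-k^2/N)\to0 .
$$
Hence $T'Be\xrightarrow{d}N(0,1)$, and (8) gives the result.

*(ii)* Use the path of Section A.2 through $\vartheta_0$, now with $a=1-gk/N\to1$. Put $R(x)=m(x)-gPx$. Then (10) becomes
$$
\partial_t\log q_t=r\,T_t'Be_t+e_t'R(T_t).
$$
Let $\Lambda_t=r\int_0^tT_s'Be_s\,ds$. Direct calculation gives
$$
T_s'Be_s=T'Be\,\cos(2\sqrt a\,s)+\frac{\sin(2\sqrt a\,s)}{2\sqrt a}\,(e'Be-a\,T'BT).
$$
By (6), under $q_0$ and uniformly for $h$ in bounded sets,
$$
\Lambda_{h/r}=h\,T'Be-h^2/2+o_p(1). \tag{11}
$$

Fix $h$ and let $\mathcal E_M=\{\sup_{|t|\le|h|/r}|\Lambda_t|\le M\}$. We have
$$
\partial_t\{q_t\exp(-\Lambda_t)\}=e_t'R(T_t)\,q_t\exp(-\Lambda_t).
$$
Under $q_t$, the pair $(T_t,e_t)$ has density $p\otimes\phi_I$. So Theorem 1 gives $\int|e_t'R(T_t)|\,q_t\le Cg^2\sqrt\tau\le Cgr$. Integrating over $t$,
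$$
\int_{\mathcal E_M}\big|q_{h/r}\exp(-\Lambda_{h/r})-q_0\big|\le C\exp(M)\,|h|\,g\to0 .
$$
By (11), the lower limit of the $q_0$-probability of $\mathcal E_M$ tends to one as $M\to\infty$. Therefore, under $q_0$,
$$
\log(q_{h/r}/q_0)=h\,T'Be-h^2/2+o_p(1).
$$

The submodel is thus locally asymptotically normal with unit information. Moreover $\|\vartheta_{h/r}-\vartheta_0\|=O(1/r)$, and $r(\beta_{h/r}-\beta_0)\to h\sqrt{V_0}$ by (9). For such a submodel and parameter, the Hájek–Le Cam theorem bounds the local asymptotic minimax risk of any estimator below by $\int\ell\,dN(0,V_0)$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). This proves the inequality. Equality for $\hat\beta(k)$ follows from (i). ∎

### A.4 Proof of Theorem 4

Note that $K\ge\tau\to\infty$. Let $n=\log\log K$, so that $\log|\mathcal K|=O(n)$. Put $D_l=B_l-B_k$ and $d_l=\|D_l\|$. Since $B_l$ and $B_k$ have trace zero and norm one,
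$$
g\operatorname{tr}(D_lP)=r\operatorname{tr}(D_lB_k)=-rd_l^2/2 .
$$
Apply Lemma 5 to $D_l/d_l$ when $d_l>0$, and take a union bound. Uniformly over $l\in\mathcal K$,
$$
|e'D_le|+|T'D_le|=O_p(n)\,d_l,\qquad T'D_lT=-rd_l^2/2+O_p(n\sqrt r)\,d_l. \tag{12}
$$
As $X=\sigma_wT+\lambda\sigma_\varepsilon e$, the second expansion also holds for $X'D_lX/\sigma_w^2$.

There is a grid point $l_0$ with $k/(1+1/\log K)\le l_0\le k$. By Lemma 3(ii), $\|P^{l_0}-P\|^2\le C\tau/\log K$. Removing the trace component does not increase this norm. Assumption 2 then shows that $l_0\in\mathcal K$ for large $N$ and that $d_{l_0}=O((\log K)^{-1/2})$.

The inequality $X'D_{\hat k}X\ge X'D_{l_0}X$ gives
$$
d_{\hat k}^2-d_{l_0}^2\le O_p(n/\sqrt r)\,(d_{\hat k}+d_{l_0}).
$$
Hence $n\,d_{\hat k}\le n\,d_{l_0}+O_p(n^2/\sqrt r)=o_p(1)$. By (12), the relations (6) hold for $B_{\hat k}$, and $T'B_{\hat k}e=T'B_ke+o_p(1)$. So $\hat\beta(\hat k)$ has the expansion (8).

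Finally, $X'B_{\hat k}X/r=\sigma_w^2+o_p(1)$. If $g\to0$, then (7) and $|\det L(\vartheta)|=\sigma_w\sigma_\varepsilon$ give $r\,\widehat{se}=\sigma_\varepsilon/\sigma_w+o_p(1)$. ∎

### A.5 Proof of Theorem 5

Write $T_j=z_j'T$ and $e_j=z_j'e$, and note that $\tau=k^2/K$.

*(i)* Let $\mathcal L$ be the density ratio of $N(0,1+g)$ to $N(0,1)$. Put $\psi(x)=x\mathcal L(x)1\{|x|\le b\}$ and $I_b=\int\psi^2\,dN(0,1)$. For $\Psi=\sum_j\psi(T_j)z_j$,
$$
E[m(T)'\Psi]=\frac{kg}{1+g}I_b,\qquad E\|\Psi\|^2=KI_b+O(k).
$$
The Cauchy–Schwarz inequality gives $\liminf E\|m(T)\|^2/(g^2\tau)\ge I_b/(1+g)^2$. As $b\to\infty$, the right side tends to $(1-g^2)^{-3/2}$ if $g<1$ and to infinity otherwise.

The projection of $m(T)$ on linear functions of $T$ is $gP(I+gP)^{-1}T$. Its second moment is at most $g^2\tau$. Subtracting proves (i).

*(ii)* Let $\hat j$ maximize $z_j'[y,X]([y,X]'[y,X]/N)^{-1}[y,X]'z_j$. By (7), this criterion equals $(1+o_p(1))(T_j^2+e_j^2)$ uniformly in $j$. With $n=2\log K$, the standard bounds for Gaussian maxima give
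$$
\max_{j\notin S}(T_j^2+e_j^2)\le(1+o_p(1))n,\qquad \max_{j\in S}\Big(\frac{T_j^2}{1+g}+e_j^2\Big)\le(\alpha+o_p(1))n,
$$
$$
\max_{j\in S}T_j^2=\{(1+g)\alpha+o_p(1)\}n .
$$
Since $(1+g)\alpha>1$, we have $\hat j\in S$ with probability tending to one, and $T_{\hat j}^2+e_{\hat j}^2\ge\{(1+g)\alpha-o_p(1)\}n$. Comparison with the second bound gives $g\,e_{\hat j}^2=o_p(n)$, so $e_{\hat j}/T_{\hat j}\xrightarrow{p}0$. Therefore
$$
\frac{z_{\hat j}'y}{z_{\hat j}'X}=\beta+\frac{\sigma_\varepsilon e_{\hat j}}{\sigma_wT_{\hat j}+\lambda\sigma_\varepsilon e_{\hat j}}\xrightarrow{p}\beta,
$$
although $r^2\le g^2k^2/K\to0$. ∎

### A.6 Proof of Corollary 1

Replace $p$ by the $N(0,(I-gP)^{-1})$ density. By (2) and Pinsker's inequality, this changes the law of $(y,X)$ by at most $Cg^2\sqrt\tau$ in total variation. The new likelihood depends on the data only through $T'T+e'e-gT'PT$, where $[T,e]=[y,X]L(\vartheta)^{-1}$. So the two stated matrices are sufficient for $(\vartheta,g)$ in the new model. Take the conditional expectation of the test given these matrices in that model, and apply the total variation bound twice. ∎

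### A.7 Lemmas

Lemma 1 is the main step. Its proof shows that the direction an instrument adds to a random subset is close, in aggregate, to a direction that does not depend on the subset.

**Lemma 1.** *Suppose that $Z$ has full column rank. There is a matrix $H$ with $0\preceq H\preceq I$ and $\|H\|^2\le\frac94\tau$ such that, for all $0\preceq A\preceq I$ and $1\le l\le K$,*
$$
0\le\operatorname{tr}\{A(P^l-P^{l-1})\}\le\frac Cl\Big(1+\frac lk\Big)^2\{\operatorname{tr}(AH)+\tau\}.
$$
*Here $P_\varnothing=0$ and $C$ is an absolute constant.*

**Proof of Lemma 1.**

*Step 1: a change of coordinates.* We use a regularized form of the radial isotropic position of Barthe (1998) and Forster (2002). Let $\pi=k/(2K)$ and consider
$$
(t_1,\dots,t_K)\mapsto\log\det\Big(I+\sum_j\exp(t_j)z_jz_j'\Big)-\pi\sum_jt_j .
$$
By the Cauchy–Binet formula and full column rank, the determinant is at least a positive multiple of $\prod_j(1+\exp t_j)$. Since $0<\pi<1$, the function is coercive and has a minimizer. At the minimizer, put
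$$
Q=\Big(I+\sum_j\exp(t_j)z_jz_j'\Big)^{-1},\qquad H=I-Q,\qquad h=\|H\|^2,\qquad v_j=\frac{Q^{1/2}z_j}{\|Q^{1/2}z_j\|}.
$$
The first-order conditions $\exp(t_j)z_j'Qz_j=\pi$ imply
$$
\pi\sum_jv_jv_j'=H,\qquad \operatorname{tr}H=\pi K. \tag{13}
$$

*Step 2: projections in the new coordinates.* Let $J$ be a uniform $l$-subset and let $s=l/(\pi K)=2l/k$. Put $F=\sum_{j\in J}v_jv_j'$, and let $\Pi_J$ be the projection on the span of $\{v_j:j\in J\}$. By (13), $EF=sH$. With $\pi_2\le(l/K)^2$ denoting the probability that $J$ contains a given pair,
$$
EF^2=sH+\pi_2\,(H^2/\pi^2-H/\pi)\preceq sH+s^2H^2 .
$$
Since $\|F-\Pi_J\|^2=\operatorname{tr}F^2-l$ and $\operatorname{tr}(sH)=l$,
$$
E\|F-\Pi_J\|^2\le s^2h,\qquad E\operatorname{tr}(\Pi_JH)\le sh+\sqrt h\,E\|F-\Pi_J\|\le2sh. \tag{14}
$$
The inequality $2x-x^2\le1$ gives $\Pi_J\succeq2F/(1+s)-F^2/(1+s)^2$. Taking expectations and using $H^2\preceq H$,
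$$
E\Pi_J\succeq\frac s{1+s}H. \tag{15}
$$

*Step 3: return to the original coordinates.* We claim that, for every $J$,
$$
\operatorname{tr}(\Pi_JH)\le\operatorname{tr}(P_JH)\le4h+2\operatorname{tr}(\Pi_JH). \tag{16}
$$
The matrix $Y=Q^{1/2}P_JQ^{1/2}$ has the same range as $\Pi_J$, and $Y\preceq Q$. Hence $Y\preceq\Pi_JQ\Pi_J\preceq\Pi_J$. Since $\operatorname{tr}Y=l-\operatorname{tr}(P_JH)$, the first inequality follows.

For the second, let $\mathcal V$ be spanned by the eigenvectors of $H$ with eigenvalue at most $1/2$. Its codimension is at most $4h$. Let the columns of $U$ be an orthonormal basis of $\mathcal V\cap\operatorname{range}\Pi_J$. The columns of $Q^{-1/2}U$ span a subspace of codimension at most $4h$ in the range of $P_J$. Using $U'Q^{-1}U\succeq I$, and $Q^{-1}\preceq2I$ on $\mathcal V$,
$$
\operatorname{tr}(P_JH)\le4h+\operatorname{tr}\{(U'Q^{-1}U)^{-1}U'Q^{-1}HU\}\le4h+2\operatorname{tr}(U'HU).
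$$
This proves (16).

For $l=k$ we have $s=2$. Then (15) and (16) give $\frac23h\le\operatorname{tr}(PH)\le\sqrt{\tau h}$, so $h\le\frac94\tau$.

*Step 4: the added directions.* For $j\in J$, write
$$
P_J-P_{J\setminus j}=a_ja_j',\qquad \Pi_J-\Pi_{J\setminus j}=b_jb_j',
$$
with unit vectors $a_j,b_j$ and $b_j'v_j>0$. We show that, for a suitable sign of each $a_j$,
$$
E\sum_{j\in J}\|a_j-v_j\|^2\le C(1+s)^2h. \tag{17}
$$

Put $R_j^2=v_j'\Pi_{J\setminus j}v_j$. Since $b_j'v_j=(1-R_j^2)^{1/2}$, we have $\|b_j-v_j\|^2\le2R_j^2$. Let $J^-$ be a uniform $(l-1)$-subset. The quantity $v_j'\Pi_{J^-}v_j$ takes its largest possible value, one, when $j\in J^-$. Its average over $j\notin J^-$ is therefore at most its average over all $j$. By (13) and (14),
$$
E\sum_{j\in J}R_j^2\le s\,E\operatorname{tr}(\Pi_{J^-}H)\le2s^2h. \tag{18}
$$

The vector $x_j=Q^{1/2}b_j$ is orthogonal to $z_i$ for $i\in J\setminus j$, but not to $z_j$. So we may take $a_j=P_Jx_j/\|P_Jx_j\|$. Put $D=\Pi_J-Y$ and $d_j=b_j'Db_j=1-\|P_Jx_j\|^2$. Since $\|x_j\|\le1$ and $(I-Q^{1/2})^2\preceq I-Q$,
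$$
\|a_j-x_j\|^2\le2-2\|P_Jx_j\|\le2d_j,\qquad \|x_j-b_j\|^2\le1-\|x_j\|^2\le d_j .
$$
Hence $\|a_j-v_j\|^2\le9d_j+6R_j^2$.

As $0\preceq D\preceq\Pi_J$, we have $d_j\le2v_j'Dv_j+4R_j^2$. Using $\|D\|^2\le\operatorname{tr}D$,
$$
\sum_{j\in J}v_j'Dv_j=\operatorname{tr}D+\operatorname{tr}\{D(F-\Pi_J)\}\le\tfrac32\operatorname{tr}D+\tfrac12\|F-\Pi_J\|^2 .
$$
Finally, $\operatorname{tr}D=\operatorname{tr}(P_JH)$. Now (14), (16) and (18) give (17).

To finish, note that $l(P^l-P^{l-1})=E\sum_{j\in J}a_ja_j'$ and $a_j'Aa_j\le2v_j'Av_j+2\|a_j-v_j\|^2$. Therefore
$$
0\le l\operatorname{tr}\{A(P^l-P^{l-1})\}\le2s\operatorname{tr}(AH)+C(1+s)^2h .\qquad∎
$$

**Lemma 2.** *Let $0<q\le1$. Let $\nu$ be a distribution on the $k$-subsets with $\nu(J)\ge q\,\nu(J^*)$ whenever $J$ and $J^*$ differ by one exchange. Let $\Phi$ be a nondecreasing set function, and let $\varphi(l)$ be its average over subsets of size $\min\{l,K\}$. In independent trials with success probability $q$, let $L_-$ be the number of successes in the first $k$ trials and $L_+$ the time of the $k$th success. Then*
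$$
E\varphi(L_-)\le E_\nu\Phi\le E\varphi(L_+).
$$

**Proof of Lemma 2.** List the members of a $\nu$-distributed set in random order. Suppose that those listed so far form the set $J_0$. The probability $\nu_j$ that $j\notin J_0$ comes next is proportional to $\sum_{J\supseteq J_0\cup\{j\}}\nu(J)$. Exchanging two labels shows that
$$
\nu_j\ge q\max_i\nu_i\ge q/(K-|J_0|).
$$
We generate the list in two ways. Each reads a uniform permutation $\sigma$ from left to right, and all other randomness is independent of $\sigma$.

For the lower bound, toss a coin with success probability $q$ at each of the $k$ steps. On a success, add the first entry of $\sigma$ outside $J_0$. All entries already read lie in $J_0$, so this entry is conditionally uniform outside $J_0$. On a failure, add $j$ with probability proportional to $\nu_j-q/(K-|J_0|)$. The final set has law $\nu$ and contains the first $L_-$ entries of $\sigma$.

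For the upper bound, use rejection sampling. At each trial, propose $j$ uniformly outside $J_0$. Accept it if a fresh uniform variable is at most $\nu_j/\max_i\nu_i$. To generate the proposal, let $J_1$ be the set of entries read but not yet accepted. With probability $|J_1|/(K-|J_0|)$ propose a uniform member of $J_1$, and otherwise read the next entry of $\sigma$.

Each trial reads at most one entry. A trial is always accepted if its uniform variable is at most $q$, and we call this event a success. The final set has law $\nu$ and is contained in the first $\min\{L_+,K\}$ entries of $\sigma$.

In both constructions $L_\pm$ is independent of $\sigma$. The result follows from the monotonicity of $\Phi$. ∎

**Lemma 3.** *Under Assumption 1(i) there is a matrix $H$ with $0\preceq H\preceq I$ and $\|H\|^2\le\frac94\tau$ such that the following hold, with an absolute constant $C$ and $S$ a uniform $k$-subset.*

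*(i) For all $0\preceq A\preceq I$ and $\theta\in\mathbb R$,*
$$
\log E\exp[\theta\operatorname{tr}\{A(P_S-P)\}]\le C\theta^2\exp(2|\theta|)\,\{\operatorname{tr}(AH)+\tau\}.
$$

*(ii) For $1\le l\le k$, $\|P-P^l\|^2\le C\tau\log(k/l)$.*

**Proof of Lemma 3.** First let $Z$ have full column rank, and take $H$ from Lemma 1.

(i) Put $\Phi(J)=\operatorname{tr}(AP_J)$ and $v=\operatorname{tr}(AH)+\tau$. Adding one index raises $\Phi$ by an amount in $[0,1]$, so an exchange changes it by at most one. The tilted distribution $\nu(J)\propto\exp\{\theta\Phi(J)\}$ thus satisfies Lemma 2 with $q=\exp(-|\theta|)$. If $\psi(\theta)$ is the left side of (i), then $\psi'(\theta)=E_\nu\Phi-\varphi(k)$.

For $\theta>0$, Lemmas 1 and 2 and the identity $E[L_+(L_++1)]=k(k+1)/q^2$ give
$$
\psi'(\theta)\le Cv\,E\sum_{l=k+1}^{L_+}\frac l{k^2}\le Cv\,\{\exp(2\theta)-1\}.
$$
For $\theta<0$, the same lemmas give
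$$
-\psi'(\theta)\le Cv\,E\sum_{l=L_-+1}^k\frac1l=Cv\int_q^1\frac{1-(1-x)^k}{x}\,dx\le Cv|\theta| .
$$
The equality follows by differentiating the binomial expectation in $q$. Integrating over $\theta$ proves (i).

(ii) Take $A=P-P^l$. Then $0\preceq A\preceq P$, so $\operatorname{tr}(AH)\le\frac32\tau$. Sum the bound of Lemma 1 over the sizes $l+1,\dots,k$.

For general $Z$, append the rows $\delta I_K$ to $Z$ and pad $A$ with zeros. The new matrix has full column rank. By Assumption 1(i), its projections on at most $k$ columns converge to the padded original projections as $\delta\to0$. Let $H$ be a subsequential limit of the upper-left $N\times N$ blocks of the matrices given by Lemma 1. All the stated inequalities pass to this limit. ∎

**Lemma 4.** *Let Assumption 1(i) hold, let $0\preceq G\preceq I$, and let $S,S^*$ be independent uniform $k$-subsets. Put*
$$
W=\operatorname{tr}(P_SP_{S^*}),\qquad V=\operatorname{tr}\{G(P_S-P)G(P_{S^*}-P)\}.
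$$
*For $0\le\theta\le\theta_0$, with $C$ depending only on $\theta_0$,*
$$
\log E\exp(\theta W)\le C\theta\tau,\qquad \log E\exp(\theta V)\le C\theta^2\tau .
$$

**Proof of Lemma 4.** If $0\preceq A\preceq I$ and $\|A\|^2\le\frac94\tau$, then $\operatorname{tr}(AP)$ and $\operatorname{tr}(AH)$ are at most $\frac94\tau$. For $t\ge0$ in a bounded set, Lemma 3(i) therefore gives
$$
\log E\exp\{t\operatorname{tr}(AP_{S^*})\}\le Ct\tau. \tag{19}
$$

Apply Lemma 3(i) conditionally on $S^*$, with $A=P_{S^*}$:
$$
\log E[\exp(\theta W)\mid S^*]\le C\theta\big[\operatorname{tr}\{\tfrac12(P+H)P_{S^*}\}+\tau\big].
$$
The first claim follows from (19).

For the second, write $V=\operatorname{tr}\{(A_1-A_2)(P_S-P)\}$ with $A_1=GP_{S^*}G$ and $A_2=GPG$. Note that $\operatorname{tr}(A_2H)\le\frac32\tau$. The Cauchy–Schwarz inequality and Lemma 3(i) at $\pm2\theta$ give
$$
\log E[\exp(\theta V)\mid S^*]\le C\theta^2\{\operatorname{tr}(GHG\,P_{S^*})+\tau\}.
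$$
Apply (19) with $A=GHG$ and $t=C\theta^2$. ∎

**Lemma 5.** *Let Assumption 1 hold with $g\le1$ and $\tau\ge1$. Let $B$ be nonrandom and symmetric, with $\operatorname{tr}B=0$ and $\|B\|=1$. There is an absolute constant $C$ such that $E\exp(|\zeta|/C)\le C$ when $\zeta$ is any of*
$$
e'Be,\qquad T'Be,\qquad \frac{T'BT-g\operatorname{tr}(BP)}{1+g\tau^{1/4}} .
$$

**Proof of Lemma 5.** Given $S$, each of $e'Be$, $T'Be$ and $T'BT-g\operatorname{tr}(BP_S)$ has the law of $\sum_i\gamma_i(\chi_i^2-1)$. Here the $\chi_i^2$ are independent chi-squared variables with one degree of freedom, and $\sum_i\gamma_i^2\le4$. Their moment generating functions are bounded by an absolute constant on $[-1/8,1/8]$.

It remains to bound an exponential moment of $\tau^{-1/4}\operatorname{tr}\{B(P_S-P)\}$. Split the spectrum of $B$ as
$$
B=B_0+\tau^{-1/4}(A_+-A_-),
$$
where $B_0$ retains the eigenvalues larger than $\tau^{-1/4}$ in absolute value, $0\preceq A_\pm\preceq I$ and $\|A_\pm\|\le\tau^{1/4}$.

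The absolute eigenvalues of $B_0$ sum to at most $\tau^{1/4}$, so $|\operatorname{tr}\{B_0(P_S-P)\}|\le\tau^{1/4}$. Also $\operatorname{tr}(A_\pm H)\le\frac32\tau^{3/4}\le\frac32\tau$. Lemma 3(i) with $\theta=\pm\tau^{-1/2}$ gives
$$
E\exp\big[\tau^{-1/2}\,|\operatorname{tr}\{A_\pm(P_S-P)\}|\big]\le C .
$$
Hölder's inequality combines these bounds. ∎

## References

Andrews, D. W. K. and J. H. Stock (2007). Testing with many weak instruments. *Journal of Econometrics* 138.

Arias-Castro, E., E. J. Candès and Y. Plan (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Annals of Statistics* 39.

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae* 134.

Belloni, A., D. Chen, V. Chernozhukov and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80.

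Cai, T. T., X. J. Jeng and J. Jin (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *Journal of the Royal Statistical Society B* 73.

Carrasco, M. (2012). A regularization approach to the many instruments problem. *Journal of Econometrics* 170.

Carrasco, M. and G. Tchuente (2015). Regularized LIML for many instruments. *Journal of Econometrics* 186.

Chamberlain, G. and G. Imbens (2004). Random effects estimators with many instrumental variables. *Econometrica* 72.

Chao, J. C. and N. R. Swanson (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73.

Chioda, L. and M. Jansson (2009). Optimal invariant inference when the number of instruments is large. *Econometric Theory* 25.

Donald, S. G. and W. K. Newey (2001). Choosing the number of instruments. *Econometrica* 69.

Elliott, G., A. Gargano and A. Timmermann (2013). Complete subset regressions. *Journal of Econometrics* 177.

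Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65.

Guo, D., S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51.

Ingster, Y. I., A. B. Tsybakov and N. Verzelen (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics* 4.

Kolesár, M. (2018). Minimum distance approach to inference with many instruments. *Journal of Econometrics* 204.

Kuersteiner, G. and R. Okui (2010). Constructing optimal instruments by first-stage prediction averaging. *Econometrica* 78.

Lee, S. and Y. Shin (2021). Complete subset averaging with many instruments. *Econometrics Journal* 24. arXiv:1811.08083.

LeJeune, D., H. Javadi and R. G. Baraniuk (2020). The implicit regularization of ordinary least squares ensembles. *AISTATS*. arXiv:1910.04743.

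Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89.

Mikusheva, A. and L. Sun (2024). Weak identification with many instruments. *Econometrics Journal* 27. arXiv:2308.09535.

Reeves, G., J. Xu and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Smith, J. and K. F. Wallis (2009). A simple explanation of the forecast combination puzzle. *Oxford Bulletin of Economics and Statistics* 71.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*. North-Holland.
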